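\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation*}{Notation}
\newcommand{\R}{\mathbb{R}}

\title{Attention-Only Transformers and the Number of Heads Needed to Approximate an MLP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huben and Morris showed that, given one bias token, an MLP with $\ell$ SiLU neurons is a sum of $\ell$ masked attention heads. We determine how many heads are needed when a small error $\epsilon$ is allowed and the depth, width and weights are unrestricted. For causal masks, model dimension $D$, and SiLU or GeLU activations, the worst-case answer is $(1+o(1))\min(\ell,D)$ over a wide range of $\epsilon\to0$. In particular, $D+O(\log(1/\epsilon))$ heads suffice however many neurons there are, which removes three quarters of the heads at the usual size $\ell=4D$. For $\ell\le D$ we also find the second-order term: the answer is $\ell-\Theta(\ell/\log\log(1/\epsilon))$. The lower bound combines the waist inequality for the cube with a degree bound that tolerates approximation. Finally, we prove that fewer than $D/3$ causal heads approximate an entrywise ReLU, SiLU or GeLU no better than an affine map does, and we extend the asymptotic bounds to arbitrary masks.
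\end{abstract}

\section{Introduction}

A transformer \citep{vaswani} has two kinds of sublayer, attention and multilayer perceptrons (MLPs), and the interpretability framework of \citet{elhage} applies mainly to the first. \citet{huben} observed that the second kind can be eliminated. After one ``bias token'' is added, each SiLU neuron is exactly an attention head. They identify the number of heads as the main obstacle to using this conversion, since one MLP layer of GPT-3 becomes 49152 heads. They also ask attention to perform only an entrywise activation on $D$ coordinates, and use $D$ heads for that.

Later work has given other ways to approximate neurons by softmax attention \citep{hu}. Lower bounds on the number of heads are known for nearest-neighbor search \citep{amsel}, retrieval \citep{yu}, and parity \citep{hsu,rajaraman}. Those bounds concern a single attention layer and tasks that combine several tokens. They do not limit what a deep stack of heads can do to the coordinates of one token.

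This work finds the cost of the conversion when an error $\epsilon$ is allowed. In Theorems \ref{thm:poly} and \ref{thm:wide} we show that $D+O(\log(1/\epsilon))$ heads suffice for any number $\ell$ of neurons, using the same mask as Huben and Morris. In Theorem \ref{thm:saving} we show that even for an entrywise activation, a fraction $c/\log\log(1/\epsilon)$ of the heads can be dropped. Our main technical result, Theorem \ref{thm:lower}, is a lower bound that holds at every depth and width. In Theorem \ref{thm:main} we use it to show that the first construction has the optimal leading constant and the second has the optimal order of saving. We then prove a non-asymptotic bound that also covers ReLU in Theorem \ref{thm:affine}, and treat non-causal masks in Theorem \ref{thm:masks}.

\section{Background}

\begin{notation*}
We write $M_{n,k}$ for the real $n$-by-$k$ matrices and $[X|Y]$ for concatenation. Tokens are row vectors, functions of one variable act entrywise, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between uses. With $\sigma$ the logistic function and $\Phi$ the standard Gaussian distribution function,
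\[\mathrm{ReLU}(t)=\max(t,0),\qquad \mathrm{SiLU}(t)=t\sigma(t),\qquad \mathrm{GeLU}(t)=t\Phi(t).\]
\end{notation*}

\begin{definition}
An \emph{MLP} with $\ell$ neurons and activation $\alpha$ is a map $f(X)=\alpha(XV_1)V_2$ on $M_{N,D}$, where $V_1\in M_{D,\ell}$ and $V_2\in M_{\ell,D}$. It is \emph{normalized} if every column of $V_1$ and of $V_2$ has $1$-norm at most $1$.
\end{definition}

\begin{definition}
A \emph{mask} is a $0/1$ matrix $\Lambda$ with no zero row. A \emph{head} is a map
\[h(Y)=\mathrm{msoftmax}(YW_{QK}Y^T,\Lambda)\,YW_{OV},\]
where $\mathrm{msoftmax}$ takes the softmax of each row over the positions where $\Lambda$ is $1$ and puts $0$ elsewhere. The entries of $YW_{QK}Y^T$ are the \emph{scores}.

An \emph{attention-only transformer} of width $w$ embeds $X\in M_{N,D}$ as the residual stream
\[Y=\begin{bmatrix}X\\ \mathbf 0\end{bmatrix}W_E+\Pi\in M_{N+1,w},\]
where $\Pi$ is a constant matrix. The last row is the \emph{bias token}. The transformer applies finitely many layers $Y\mapsto Y+\sum_i h_i(Y)$ and outputs the first $N$ rows of $YW_U$. Each head has its own mask. The transformer is \emph{causal} if, in every head, the bias token attends only to itself and token $i$ attends to none of the tokens $i+1,\dots,N$.
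\end{definition}

Huben and Morris use the mask
\[\Lambda_0=\left[\begin{array}{c|c} I_N&\mathbf 1\\ \hline \mathbf 0&1\end{array}\right].\]
It is causal in this sense, as is the usual autoregressive mask with the bias token placed first.

\begin{definition}
Fix $N\ge1$ and $\alpha$. Let $H(D,\ell,\epsilon)$ be the least $H$ such that every normalized MLP with $\ell$ neurons is approximated, to within $\epsilon$ in every entry and for all $X\in[-1,1]^{N\times D}$, by a causal attention-only transformer with at most $H$ heads in total.
\end{definition}

The theorem of Huben and Morris gives $H(D,\ell,\epsilon)\le\ell$ for SiLU.

We will need polynomial approximations of the activations. Both SiLU and GeLU are holomorphic with $|\alpha(z)|\le3|z|$ on the strip $|\mathrm{Im}\,z|\le3/2$. This strip contains the Bernstein ellipse of $[-B,B]$ with parameter $1+3/(2B)$. By Bernstein's theorem \citep[Theorem 8.2]{trefethen}, there is a polynomial $p$ of degree at most $k$ with
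\begin{equation}\label{eq:bernstein}
\max_{|t|\le B}|\alpha(t)-p(t)|\le 4B\left(B+\tfrac32\right)\left(1+\tfrac3{2B}\right)^{-k}.
\end{equation}

\section{Approximating Wide MLPs with Few Heads}

In this section we show that the number of heads need not grow with the number of neurons.

A head with mask $\Lambda_0$ computes only one number per token, but it can multiply the whole residual stream by that number. Over several layers, the stream can therefore collect products of these numbers. If the numbers are linear forms in general position, then the products span all polynomials of low degree. This is the linear algebra behind the interpolation scheme of \citet{chungyao}.

\begin{definition}
A \emph{product network} on $\R^D$ starts from $y=[1|x]$. A layer with $J$ heads makes the replacement
\[y\mapsto\Big[\,y\ \Big|\ \sum_{i=1}^J q_i(y)\,yW_i\Big],\]
where the $W_i$ are matrices and the \emph{multipliers} $q_i$ are polynomials of degree at most $2$. The output is a linear function of the final $y$, whose length is the \emph{width}.
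\end{definition}

Attention simulates such a network by running softmax in its linear range, a familiar device \citep[e.g.,][]{giannou}. We check that this takes no extra heads.

\begin{lemma}\label{lem:product}
A product network, applied to each row of $X$, is a limit, uniformly on compact sets, of attention-only transformers with mask $\Lambda_0$, the same width, and the same number of heads in each layer.
\end{lemma}

\begin{proof}
Embed each token as $[1|x|\mathbf 0]$ and the bias token as $\mathbf 0$. The bias row stays zero throughout. Fix $\eta>0$, and modify the product network by replacing each multiplier $q$ with $(2/\eta)\tanh(\eta q/2)$. The modified network converges to the original on compact sets as $\eta\to0$, so it suffices to implement it exactly.

Suppose inductively that its current vector is $y=zE$, where $z$ is the token's residual stream and the matrix $E$ reads only coordinates already in use. Since $y$ has a constant coordinate, $q_i(y)=yA_iy^T$ for some $A_i$. Give head $i$ the matrix $W_{QK}=\eta EA_iE^T$, and let $W_{OV}$ write $(4/\eta)zEW_i$ to a fresh block shared by the layer. The token gives itself the score $\eta q_i(y)$ and gives the bias token the score $0$. The block therefore receives
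\[\sum_i\frac4\eta\,\sigma(\eta q_i(y))\,yW_i
=\frac2\eta\sum_i yW_i+\sum_i\frac2\eta\tanh\Big(\frac{\eta q_i(y)}2\Big)\,yW_i.\]
The first term on the right is linear in $z$. Thus the second is a linear function of the new stream, which completes the induction.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $k\ge2$ and $L\ge k-1$. Every polynomial map on $\R^D$ of degree at most $k$ is computed by a product network with $L$ layers of
\[J=\left\lceil\frac{D}{L-k+2}\right\rceil\]
heads each, whose multipliers are linear forms in $x$. In particular, $D+k-2$ layers of one head each suffice. For a map $p(xV_1)V_2$ with $\ell$ neurons and $\deg p\le k$, the width can be taken to be at most $1+D+\ell k^2L^{k-1}$.
\end{theorem}

\begin{proof}
Let $u_j(x)=\sum_{i=1}^D j^{\,i-1}x_i$ for $1\le j\le LJ$. By the Vandermonde determinant, any $D$ of these forms are independent. Give $J$ of them to each layer as its multipliers, and let $U_t$ be the span of those in layer $t$. Then any $L-k+2$ of the spaces $U_t$ together span all linear forms.

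Call a product of linear forms $v_0v_1\cdots v_j$ \emph{admissible} if $v_1,\dots,v_j$ belong to the spaces $U_t$ of $j$ different layers. The form $v_0$ is arbitrary. Layer $t$ can multiply any linear function of the stream by any $v\in U_t$: expand $v$ in that layer's multipliers, and put the coefficients into one column of the matrices $W_i$. By taking its factors in the order of their layers, we compute an admissible product with $j$ new coordinates. Different products use different columns, so the same heads compute any number of them at once.

Now multiply an admissible product with $j\le k-2$ by an arbitrary linear form $v$. At least $L-k+2$ layers are unused by the product, so $v$ is a sum of elements of their spaces. The result is thus a sum of at most $L$ admissible products. By induction, every product of between $1$ and $k$ linear forms is a sum of at most $L^{k-1}$ admissible products.

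Applying this to the monomials proves the first claim. Applying it only to the first $k$ powers of the $\ell$ entries of $xV_1$ gives the width bound.
\end{proof}

\begin{theorem}\label{thm:wide}
Let $f(X)=\alpha(XV_1)V_2$, where $\alpha$ is SiLU or GeLU. Let $\kappa,B\ge1$ and $0<\epsilon\le1/2$. Suppose the columns of $V_2$ have $1$-norm at most $\kappa$, and fix a compact set of inputs on which the entries of $XV_1$ lie in $[-B,B]$. For some $k=O(B\log(\kappa B/\epsilon))$, the map $f$ is approximated entrywise to within $\epsilon$ on this set by each of the following transformers with mask $\Lambda_0$:
\begin{enumerate}
\item one with $D+k-2$ heads;
\item for any $\delta>0$, one with $L=k+\lceil k/\delta\rceil$ layers, at most $(1+\delta)D+L$ heads, and width $O_{k,\delta}(D+\ell)$.
\end{enumerate}
The same holds for ReLU with $k=O(\kappa B/\epsilon)$.
\end{theorem}

\begin{proof}
Choose $p$ within $\epsilon/(2\kappa)$ of $\alpha$ on $[-B,B]$, using \eqref{eq:bernstein} or, for ReLU, Jackson's theorem. Apply Theorem \ref{thm:poly} and Lemma \ref{lem:product} to $p(xV_1)V_2$. In the second case $LJ\le DL/(L-k)+L\le(1+\delta)D+L$.
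\end{proof}

\begin{example}
GPT-3 has $D=12288$ and $\ell=49152$. Suppose the preactivations lie in $[-10,10]$. By \eqref{eq:bernstein}, degree $100$ reproduces each activation to within $10^{-3}$, so $12386$ heads suffice in place of $49152$.
\end{example}

\section{Computing Activation Functions with Fewer Heads than Inputs}

When $\ell\le D$, the neurons may have independent inputs, and it is natural to guess that each needs its own head. In this section we show that the guess is false.

The multipliers in Theorem \ref{thm:poly} are linear, so their quadratic parts are free for other work. Replacing a multiplier $u$ with $u+\delta g$ hardly disturbs the computation. Since $u$ is already available, it also reveals $g$. Each head can thus carry out one unrelated multiplication. Gaining products from small perturbations is an idea from the study of border rank \citep{bini,schonhage}.

We spend these multiplications on fast multipoint evaluation \citep{borodin,strassen}: \emph{a fixed real polynomial of degree at most $k$ can be evaluated at $k$ inputs by a division-free circuit with $O(k\log k)$ multiplications, if affine operations are free.} To recall why, two polynomials of degree $j$ can be multiplied with $2j+1$ multiplications by interpolation. Newton iteration then reduces a polynomial of degree $O(j)$ modulo a monic one of degree $j$ with $O(j)$ multiplications. One builds the products $\prod_{i\in I}(t-x_i)$ over a binary tree of index sets $I$ and reduces the given polynomial down the tree, at a cost of $O(k)$ per level.

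\begin{theorem}\label{thm:saving}
Let $k$ be sufficiently large, let $n\ge k^2$, and let $p$ have degree at most $k$. The map $x\mapsto(p(x_1),\dots,p(x_n))$ is a limit, uniformly on compact sets, of product networks with at most $n-cn/\log k$ heads.
\end{theorem}

\begin{proof}
Let $c_k=O(k\log k)$, with $c_k\ge k$, bound the cost of multipoint evaluation. Set aside $b=\lfloor n/(2c_k)\rfloor$ blocks of $k$ inputs. One circuit with at most $n/2$ multiplications evaluates $p$ on all of them. Let $g_t$ be the polynomial produced by its $t$th multiplication, with $g_t=0$ after the circuit ends. Each $g_t$ is a product of two affine combinations of the inputs and $g_1,\dots,g_{t-1}$.

Apply Theorem \ref{thm:poly} to the other $n-bk\ge n/2$ inputs. This gives a network with $n-bk+k-2\ge n/2$ one-head layers and linear multipliers $u_t$. For $\delta>0$, change the multiplier of layer $t$ to $u_t+\delta g_t$. Also let that layer append one further coordinate $z_t$, equal to its multiplier times the constant coordinate. Then
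\[g_t=(z_t-u_t(x))/\delta\]
is a linear function of the stream after layer $t$. By induction, each new multiplier has degree at most $2$ in the stream available to it, so this is a product network.

The outputs for the blocks are exact for every $\delta$. The other outputs follow the original recursion with $u_t+\delta g_t$ in place of $u_t$. The $g_t$ do not depend on $\delta$, so these outputs converge to the correct values on compact sets as $\delta\to0$.

For large $k$ we have $n\ge8c_k$, so the number of heads saved is at least $(b-1)k\ge nk/(4c_k)\ge cn/\log k$.
\end{proof}

\section{Bounding the Number of Heads from Below}

In this section we show that neither construction can be substantially improved.

We start from an observation of \citet{elhage}: with its attention patterns held fixed, an attention-only transformer is affine. Its scores are then quadratic, whatever the depth.

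\begin{definition}
A map $T$ on $\R^d$ \emph{has $R$ gates} if it can be written as
\[T(x)=A(s_1,\dots,s_R;x),\qquad s_j=q_j(s_1,\dots,s_{j-1};x),\]
where $A$ is affine in $x$, each $q_j$ is a polynomial of degree at most $2$ in $x$, and all coefficients are continuous functions, defined for all real values of the indicated $s_i$. We write $s(x)=(s_1,\dots,s_R)$.
\end{definition}

Fixing some inputs or discarding some outputs preserves this property.

\begin{lemma}\label{lem:gates}
An attention-only transformer with $H$ heads has at most $HN(N+1)$ gates. If it is causal, its first output row, as a function of its first input row, has at most $H$ gates.
\end{lemma}

\begin{proof}
Suppose the stream entering a layer is affine in the input, with coefficients continuous in the gates introduced so far. This holds for the embedding. In each row of each head, choose one unmasked position. Introduce as gates the differences between the other unmasked scores and the chosen one. These are quadratic in the input, with continuous coefficients. The attention weights are continuous functions of the new gates, so the stream leaving the layer again has the required form.

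Each of the $N+1$ rows of a head contributes at most $N$ gates. In the causal case, the first token and the bias token evolve independently of the other rows. They contribute at most one gate and no gates, respectively.
\end{proof}

The lower bound depends on how far the activation is from being algebraic. For a continuous $\alpha:[-1,1]\to[-1,1]$, let
\[\mu_K=\min_P\ \max_{|t|\le1}|P(t,\alpha(t))|,\]
where $P$ ranges over real polynomials in two variables of total degree at most $K$ whose coefficient vector has $\|P\|_1=1$. We have $\mu_K\le1$. By compactness, every $\mu_K$ is positive if the graph of $\alpha$ lies on no algebraic curve.

Here is the idea. With $R=d-r$ gates, some level set of $s$ is a large set of dimension $r$. It is cut out by low-degree equations, so polynomials of degree $Kr$ span only about $C^dK^r$ dimensions on it. On that set $\alpha(x)$ is nearly affine, so polynomials in $x$ and $\alpha(x)$ should span no more. But they supply about $K^2$ functions for each of $r$ coordinates. This forces $K^r\le C^d$. The argument is a relative of the degree bound of \citet{strassen}, and the work lies in making it survive an error that does not shrink with $d$.

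The large level set comes from the following theorem of \citet[Theorem 1.4]{klartag}, which builds on \citet{gromov03}: \emph{for $1\le R\le d$, every continuous map $(0,1)^d\to\R^R$ has a level set whose $(d-R)$-dimensional lower Minkowski content is at least $1$.} For a bounded semialgebraic set of dimension at most $r$, the $r$-dimensional Minkowski content equals the Hausdorff measure $\mathcal H^r$. This follows from \citet[3.2.39]{federer}, since the closure of such a set is a finite union of Lipschitz images of $[0,1]^r$ \citep{gromov87}.

\begin{theorem}\label{thm:lower}
Suppose $T:\R^d\to\R^d$ has $R$ gates and
\[\frac1d\sum_{i=1}^d\big(T_i(x)-\alpha(x_i)\big)^2\le\epsilon^2\qquad\text{for all }x\in[-1,1]^d.\]
If $K\ge1$ is an integer with $0<\epsilon\le3^{-K}\mu_K$, then
\[R\ge d\left(1-\frac{15}{\log(K+1)}\right).\]
\end{theorem}

\begin{proof}
Let $r=d-R$, and suppose that $r>15d/\log(K+1)$. Then $r\ge1$ and $K+1>e^{15}$.

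\emph{Step 1: controlling the level sets.} Change the recursion for the gates to
\[s_j=q_j(s_1,\dots,s_{j-1};x)+\eta x_j^3.\]
By continuity and compactness, we can fix $\eta>0$ so that the resulting map has root-mean-square error at most $2\epsilon$ at every point of the cube. From now on, $T$ and $s$ denote the changed maps. The level set $Z=\{x:s(x)=\xi\}$ is given by
\begin{equation}\label{eq:level}
\eta x_j^3=\xi_j-q_j(\xi_1,\dots,\xi_{j-1};x),\qquad 1\le j\le R,
\end{equation}
and on it $T$ agrees with the affine map $A(\xi;\cdot)$.

Substituting for $x_j^3$ by \eqref{eq:level} lowers the degree of a monomial. Hence on $Z$ every polynomial of degree at most $\nu$ equals one of degree at most $\nu$ in which $x_1,\dots,x_R$ have exponents at most $2$. This gives
\begin{equation}\label{eq:hilbert}
\dim\{P|_Z:\deg P\le\nu\}\le3^R\binom{\nu+r}{r}.
\end{equation}
The same bound holds on the complex solution set of \eqref{eq:level}, which therefore has dimension at most $r$. Consequently, for any set $S$ of $r$ coordinates and almost every real value of $x_S$, the system has finitely many complex solutions. By B\'ezout's theorem it then has at most $3^R$.

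\emph{Step 2: interpolating on the graph of $\alpha$.} Let $m=\binom{K+2}2$. Since $\mu_K>0$, the $m$ functions $t^i\alpha(t)^j$ with $i+j\le K$ are independent. Choose nodes $t_1,\dots,t_m\in[-1,1]$ that maximize the absolute value of their evaluation determinant. Cramer's rule gives polynomials $p_1,\dots,p_m$ of degree at most $K$ with
\[p_a(t_b,\alpha(t_b))=\mathbf 1_{a=b},\qquad |p_a(t,\alpha(t))|\le1\quad\text{for }|t|\le1.\]
Thus $\|p_a\|_1\le1/\mu_K$, and $|\partial_zp_a(t,z)|\le K2^K/\mu_K$ on $[-1,1]\times[-2,2]$. Put $\theta=\mu_K/(8mK2^K)$. By continuity, there are disjoint closed intervals $I_b\subset[-1,1]$ of positive length, with $t_b\in I_b$, such that
\begin{equation}\label{eq:peak}
|p_a(t,z)-\mathbf 1_{a=b}|\le\frac1{4m}\qquad\text{if }t\in I_b\text{ and }|z-\alpha(t)|\le\theta.
\end{equation}

Call a coordinate $i$ \emph{bad at $x$} if $|T_i(x)-\alpha(x_i)|>\theta$. Since $K+1>e^{15}$, we have $32mK^22^K\le3^K$, and so $\epsilon\le\theta/(4K)$. At any point of the cube, the number of bad coordinates is therefore at most
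\[4\epsilon^2d/\theta^2\le d/(4K^2)\le r/4.\]

\emph{Step 3: finding a level set that meets many boxes.} Let $\zeta=6^{-d}/(2d)$. Choose an increasing piecewise linear homeomorphism $\tau:[0,1]\to[-1,1]$ such that each $\tau^{-1}(I_b)$ has length $(1-\zeta)/m$, and apply it entrywise. By Step 1, the level sets of $s\circ\tau$ in $(0,1)^d$ are semialgebraic of dimension at most $r$. Klartag's theorem gives one of them, $\Gamma$, with $\mathcal H^r(\Gamma)\ge1$. (If $R=0$, take the whole cube.) Let $\xi$ be its level and $Z=\{s=\xi\}$.

Write $\pi_S$ for projection to the coordinates in $S$. By the Cauchy--Binet formula, the squared Jacobians of the maps $\pi_S$ with $|S|=r$ sum to $1$ on any $r$-plane. Their absolute values thus sum to at least $1$. The area formula and Step 1 give
\[1\le\sum_{|S|=r}\int\#\big(\Gamma\cap\pi_S^{-1}(y)\big)\,dy\le3^R\sum_{|S|=r}\mathrm{vol}(\pi_S\Gamma).\]
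Fix $S$ with $\mathrm{vol}(\pi_S\Gamma)\ge6^{-d}$. The boxes $\prod_{i\in S}\tau^{-1}(I_{a_i})$, indexed by words $a\in\{1,\dots,m\}^S$, each have volume at most $m^{-r}$. They cover $[0,1]^S$ except for volume at most $r\zeta\le6^{-d}/2$. So $\pi_S\Gamma$ meets at least $m^r12^{-d}$ of them. For each such word $a$, choose $x^a\in Z\cap[-1,1]^d$ with $x_i^a\in I_{a_i}$ for all $i\in S$.

Classify these words by the set of coordinates in $S$ that are bad at $x^a$, together with the letters of $a$ on that set. There are at most $2^dm^{r/4}$ classes, so some class $\mathcal W$ has
\[|\mathcal W|\ge m^{3r/4}24^{-d}.\]
Let $S'\subset S$ be the complement of its bad set. The words in $\mathcal W$ have distinct restrictions to $S'$.

\emph{Step 4: comparing dimensions.} For $a\in\mathcal W$, define
\[P_a(x)=\prod_{i\in S'}p_{a_i}\big(x_i,A_i(\xi;x)\big).\]
Because $A(\xi;\cdot)$ is affine, this is a polynomial in $x$ of degree at most $Kr$. Let $G$ be the square matrix with entries $G_{ab}=P_a(x^b)$. By \eqref{eq:hilbert},
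\[\operatorname{rank}G\le3^R\binom{(K+1)r}{r}\le(3e)^d(K+1)^r.\]
On the other hand, $A(\xi;x^b)=T(x^b)$, so \eqref{eq:peak} gives $G_{bb}\ge(3/4)^d$ and
\[\sum_{a\in\mathcal W}|G_{ab}|\le\prod_{i\in S'}\sum_{j=1}^m\big|p_j(x_i^b,T_i(x^b))\big|\le(5/4)^d.\]
The trace of a matrix is at most the sum of its singular values. By Cauchy--Schwarz, we obtain the standard rank estimate \citep[cf.][]{alon}
\[\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\sum_{a,b}G_{ab}^2}\ge|\mathcal W|\,(3/5)^{2d}\ge m^{3r/4}72^{-d}.\]
Since $m\ge(K+1)^2/2$, the two bounds imply $(K+1)^{r/2}\le(432e)^d$. As $2\log(432e)<15$, this contradicts our assumption on $r$.
\end{proof}

For any continuous non-algebraic activation, then, the fraction of gates that can be saved tends to $0$ with $\epsilon$, uniformly in $d$. To obtain the rate we estimate $\mu_K$. We use a theorem of \citet{gabrielov}: \emph{on a nonsingular trajectory of a fixed polynomial vector field, a polynomial of degree $K$ either vanishes identically or has zeros of multiplicity bounded by a polynomial in $K$.}

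\begin{lemma}\label{lem:mu}
For SiLU and GeLU, $\mu_K\ge\exp(-K^C)$ for all $K\ge2$.
\end{lemma}

\begin{proof}
We have
\begin{align*}
\mathrm{SiLU}(t)&=t/2+\beta(t/2) &&\text{with }\beta(u)=u\tanh u,\\
\mathrm{GeLU}(t)&=t/2+\beta(t)/\sqrt{2\pi} &&\text{with }\beta(u)=u\textstyle\int_0^ue^{-v^2/2}\,dv.
\end{align*}
A fixed invertible linear change of variables alters $\|P\|_1$ by a factor of at most $C^K$. It therefore suffices to bound $\max_{[0,1/2]}|F|$ from below, where $F(u)=P(u,\beta(u))$ and $\|P\|_1=1$. In both cases $\beta$ is holomorphic on $|u|\le3/2$. By Cauchy's estimate there is a constant $C_0\ge1$ with
\begin{equation}\label{eq:cauchy}
|F^{(j)}(u)|\le j!\,C_0^K\qquad\text{for }0\le u\le1/2.
\end{equation}

The curves $(u,\tanh u)$ and $(u,e^{-u^2/2},\int_0^ue^{-v^2/2}dv)$ are nonsingular trajectories of polynomial vector fields with integer coefficients, and they start at integer points. In particular, all derivatives of $\beta$ at $0$ are integers. Neither $\beta$ is algebraic, since the first has infinitely many poles and the second is entire but not a polynomial. By Gabrielov's theorem, there is $\nu=K^{O(1)}$ such that the linear map $P\mapsto(F^{(j)}(0))_{j<\nu}$ is injective.

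The matrix of this map has integer entries of size at most $\nu!\,C_0^K$. Apply Cramer's rule to a nonsingular maximal square submatrix, whose determinant is at least $1$ in absolute value. It shows that $|F^{(j)}(0)|\ge\gamma$ for some $j<\nu$, where $\gamma=\exp(-K^{O(1)})\le1$.

Put $\rho=\gamma/(2\nu\cdot\nu!\,C_0^K)$. By \eqref{eq:cauchy}, $|F^{(j)}|\ge\gamma/2$ on $[0,j\rho]\subset[0,1/2]$. The $j$th forward difference of $F$ at $0$ with step $\rho$ equals $\rho^jF^{(j)}(u)$ for some $u$ in that interval. Hence
\[\max_{[0,1/2]}|F|\ge(\rho/2)^j\gamma/2\ge\exp(-K^{O(1)}).\qedhere\]
\end{proof}

We can now put the upper and lower bounds together.

\begin{theorem}\label{thm:main}
Let $\alpha$ be SiLU or GeLU. There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for every $N$. Let $n=\min(\ell,D)$, let $\exp(-n^{1/3})\le\epsilon\le\epsilon_0$, and put $\lambda=\log\log(1/\epsilon)$. Then
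\begin{align*}
\ell-\frac{C\ell}{\lambda}&\le H(D,\ell,\epsilon)\le\ell-\frac{c\ell}{\lambda}&&\text{if }\ell\le D,\\
D-\frac{CD}{\lambda}&\le H(D,\ell,\epsilon)\le D+C\log(1/\epsilon)&&\text{if }\ell>D.
\end{align*}
In particular, $H(D,\ell,\epsilon)=(1+o(1))\min(\ell,D)$ as $\epsilon\to0$ in this range.
\end{theorem}

\begin{proof}
For the lower bounds, take the normalized MLP that applies $\alpha$ to the first $n$ coordinates, and set the other input coordinates to $0$. By Lemma \ref{lem:gates}, a causal approximation with $H$ heads gives a map on $\R^n$ with at most $H$ gates and error at most $\epsilon$. By Lemma \ref{lem:mu}, the condition $\epsilon\le3^{-K}\mu_K$ holds for $K=\lfloor(\log(1/\epsilon))^{c}\rfloor$ with a small constant $c$. Theorem \ref{thm:lower} now gives $H\ge n-Cn/\lambda$.

The second upper bound is Theorem \ref{thm:wide} with $\kappa=B=1$. For the first, use \eqref{eq:bernstein} to choose $p$ within $\epsilon/2$ of $\alpha$ on $[-1,1]$, with degree at most $k=\Theta(\log(1/\epsilon))$. If $\epsilon_0$ is small, then $k$ is large and $\ell\ge\log^3(1/\epsilon)\ge k^2$. Apply Theorem \ref{thm:saving} to the $\ell$ entries of $xV_1$, multiply the result by $V_2$, and use Lemma \ref{lem:product}.
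\end{proof}

\begin{remark}
The lower bounds extend to Layer Normalization with the usual positive stabilizing constant. The variance of a row is quadratic in the stream, and normalization is affine once the variance is fixed. Each normalization thus adds one gate per row. In the causal case, the bounds then apply to the number of heads plus the number of normalization layers.
\end{remark}

\section{Comparing Few Heads with No Heads}

Theorem \ref{thm:lower} needs a small $\epsilon$, and it says nothing about ReLU, whose graph lies on a conic. In this section we show that below a third of the threshold, heads do not reduce the entrywise error at all.

Borsuk--Ulam arguments are a classical source of lower bounds in approximation theory \citep{devore}. We use the version for $G=(\mathbb Z/2)^2$ due to \citet{ozaydin} and \citet{volovikov}: \emph{if $V$ is a real representation of $G$ with no nonzero fixed vector and $\Sigma$ is a $(\dim V-1)$-connected finite $G$-complex, then every continuous equivariant map $\Sigma\to V$ has a zero.}

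For each of our three activations, $\phi(t)=\alpha(t)-t/2$ is even, vanishes at $0$, and increases on $[0,\infty)$. The affine function $t/2+\phi(B)/2$ therefore approximates $\alpha$ on $[-B,B]$ with error $\phi(B)/2$.

\begin{theorem}\label{thm:affine}
Let $\alpha$ be ReLU, SiLU or GeLU, and let $B>0$. A causal attention-only transformer with fewer than $D/3$ heads differs from $\alpha(X)$ by at least $\phi(B)/2$ in some entry, for some $X\in[-B,B]^{N\times D}$. A transformer with no heads attains this error.
\end{theorem}

\begin{proof}
Let $T$ be the map on the first row. It has $R$ gates, where $3R\le D-1$. Let
\[\Sigma=\{(x,y)\in\R^D\times\R^D:\ x_iy_i=0\text{ for all }i,\ \|x+y\|_\infty=B\}.\]
Radial rescaling identifies $\Sigma$ with the $D$-fold join of four points, which is $(D-2)$-connected. Let $G$ act by $(x,y)\mapsto(-x,-y)$ and $(x,y)\mapsto(y,x)$. Send $(x,y)$ to the four vectors $s(x),s(-x),s(y),s(-y)$ with their mean subtracted. This is an equivariant map to a representation of dimension $3R$. Since $G$ permutes the four positions transitively, the representation has no nonzero fixed vector.

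The map therefore has a zero $(x,y)$. At this point the four gate vectors agree, so $T$ equals a single affine map on $\pm x$ and $\pm y$. Thus
\[T(x)+T(-x)-T(y)-T(-y)=0.\]
In a coordinate where $|x_i+y_i|=B$, the same combination of values of $\alpha$ is $\pm2\phi(B)$. One of the four errors is therefore at least $\phi(B)/2$. The affine map above can be built into the embedding, which proves the last claim.
\end{proof}

At the dimension of GPT-3, it thus takes at least $4096$ causal heads to improve on an affine approximation of the entrywise activation. For ReLU and $\epsilon<1/4$, Theorems \ref{thm:wide} and \ref{thm:affine} give $D/3\le H(D,\ell,\epsilon)\le D+O(1/\epsilon)$ whenever $\ell\ge D$.

\section{Allowing Arbitrary Masking Patterns}

Our causal lower bounds examine the first token, which cannot use the rest of the context. In this section we show that unrestricted masks let the tokens share the work, and that this reduces the number of heads by a factor of about $N$.

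\begin{theorem}\label{thm:masks}
Define $H^*(D,\ell,\epsilon)$ in the same way as $H(D,\ell,\epsilon)$, but allow all masks. For SiLU or GeLU and $0<\epsilon\le\epsilon_0$, with $n$ and $\lambda$ as in Theorem \ref{thm:main},
\[\Big(1-\frac C\lambda\Big)\frac n{N+1}\le H^*(D,\ell,\epsilon)\le\frac nN+C\sqrt{n\log(1/\epsilon)}+CN\log(1/\epsilon).\]
\end{theorem}

\begin{proof}
For the lower bound, apply Theorem \ref{thm:lower} to all the tokens at once, with $d=Nn$ and $R\le H^*N(N+1)$.

For the upper bound, replace $\alpha$ by a polynomial of degree $k=O(\log(1/\epsilon))$. The whole MLP output is then a polynomial map in $Nn$ linear forms, $n$ from each token. We simulate the product network that Theorem \ref{thm:poly} provides for this map.

Include $I_{N+1}$ as a block of $\Pi$. Say that a vector $y$ is \emph{stored} if, for some fixed matrix $E$, the matrix $YE$ has $y$ in its first row and zeros elsewhere. A head with one unmasked entry per row lets each row copy from a row of our choice. A row that should receive nothing copies from the bias row. In this way $N$ heads store the inputs, and the constant $1$ is already stored in $\Pi$.

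Suppose $y$ is stored and the next product layer has $J$ linear multipliers. We proceed in three stages.
\begin{enumerate}
\item With $N$ copying heads, create $N$ fresh blocks such that block $j$ holds $y$ in row $j$ and zeros in the other rows.
\item Split the multipliers into groups $(u_{ij})_{1\le i,j\le N}$, padding with zeros, and put $u_{i,N+1}=-\sum_{j\le N}u_{ij}$. For each group, use one unmasked head with scores $\eta u_{ij}(y)$ in rows $i\le N$ and scores $0$ in the bias row. These scores are bilinear in the query's blocks and the key's position. The head writes its weighted average of the blocks to fresh coordinates. Block $j$ of its output holds $a_{ij}y$ in row $i$, where $a_{ij}$ is the attention weight, and $y/(N+1)$ in the bias row.
\item For each $i\le N$, store row $i$ minus the bias row of all these outputs. This takes two copying heads. In one, the first row reads row $i$ and the other rows read the bias row. In the other, every row subtracts the bias row.
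\end{enumerate}
We have now stored the vectors $\eta^{-1}((N+1)a_{ij}-1)\,y$. Each row of scores sums to zero, so these converge to $u_{ij}(y)y$ on compact sets as $\eta\to0$. As in Lemma \ref{lem:product}, this simulates the product layer, using $\lceil J/N^2\rceil+3N$ heads. At the end, $N$ more copying heads deliver the outputs to their rows.

Take $L=L'+k-2$ product layers with $J=\lceil Nn/L'\rceil$. The total number of heads is at most
\[2N+(L'+k)\Big(\frac n{NL'}+4N\Big).\]
The choice $L'=\lceil\sqrt{kn}/N\rceil$ makes this $n/N+O(\sqrt{kn}+Nk)$.
\end{proof}

\section{Limitations}

Our constructions minimize heads at the expense of other resources. The heads of Huben and Morris have internal dimension $1$, fit in one layer, and are exact for SiLU. Ours need several layers without intervening normalization, a wider stream, and $W_{OV}$ matrices of high rank. They also rely on cancellation between large terms. The width in the second part of Theorem \ref{thm:wide} is linear in $\ell$, but its constant grows quickly with the accuracy. We do not claim a saving in parameters or running time.

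The constants in Theorem \ref{thm:lower} are poor: it is vacuous unless $K+1>e^{15}$. At practical accuracies, Theorem \ref{thm:affine} is the informative bound. Both theorems concern the worst input in a cube, and neither bounds the error averaged over a data distribution. They also use a particular MLP, the entrywise activation, so a given trained MLP may be cheaper.

Finally, we allow one bias token. With $b$ constant prefix tokens, a causal head contributes up to $b$ gates, and the causal lower bounds are divided by $b$.

\section{Discussion}

We have shown that the number of causal heads needed to approximate an MLP is governed by $\min(\ell,D)$. For narrow MLPs, one head per neuron is optimal up to a fraction of order $1/\log\log(1/\epsilon)$. For wide MLPs it overshoots by a factor of about $\ell/D$. The leading constant for ReLU, which we place between $1/3$ and $1$, remains open. So does the sharp constant for mean squared error on random inputs.

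These results also bear on the use of the conversion for interpretability. No general method with causal masks and one bias token can reduce an MLP of a large model to a few hundred heads. The reduction that is possible may also hide the structure one hopes to study. In Theorem \ref{thm:wide}, the scores are the same linear forms, up to scale, for every MLP. Everything specific to the neurons is held in the $W_{OV}$ matrices and the readout, so an accurate attention-only model can have attention patterns that say nothing about the neurons it replaces.

\begin{thebibliography}{99}

\bibitem[Alon(2009)]{alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.

\bibitem[Amsel et~al.(2024)]{amsel} N. Amsel, G. Yehudai, and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

\bibitem[Bini et~al.(1979)]{bini} D. Bini, M. Capovani, F. Romani, and G. Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. \emph{Inform. Process. Lett.} 8, 1979.

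\bibitem[Borodin and Moenck(1974)]{borodin} A. Borodin and R. Moenck. Fast modular transforms. \emph{J. Comput. System Sci.} 8, 1974.

\bibitem[Chung and Yao(1977)]{chungyao} K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. \emph{SIAM J. Numer. Anal.} 14, 1977.

\bibitem[DeVore et~al.(1989)]{devore} R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.

\bibitem[Elhage et~al.(2021)]{elhage} N. Elhage et al. A mathematical framework for transformer circuits. \emph{Transformer Circuits Thread}, 2021.

\bibitem[Federer(1969)]{federer} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem[Gabrielov(1999)]{gabrielov} A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In \emph{The Arnoldfest}, Fields Inst. Commun. 24, 1999.

\bibitem[Giannou et~al.(2023)]{giannou} A. Giannou et al. Looped transformers as programmable computers. In \emph{ICML}, 2023.

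\bibitem[Gromov(1987)]{gromov87} M. Gromov. Entropy, homology and semialgebraic geometry. \emph{Ast\'erisque} 145--146, 1987.

\bibitem[Gromov(2003)]{gromov03} M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 2003.

\bibitem[Hsu(2026)]{hsu} D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

\bibitem[Hu et~al.(2025)]{hu} J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, and H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.

\bibitem[Huben and Morris(2023)]{huben} R. Huben and V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

\bibitem[Klartag(2017)]{klartag} B. Klartag. Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.} 27, 2017. Theorem numbering as in arXiv:1608.04121.

\bibitem[\"Ozaydin(1987)]{ozaydin} M. \"Ozaydin. Equivariant maps for the symmetric group. Preprint, 1987.

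\bibitem[Rajaraman et~al.(2026)]{rajaraman} R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

\bibitem[Sch\"onhage(1981)]{schonhage} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10, 1981.

\bibitem[Strassen(1973)]{strassen} V. Strassen. Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. \emph{Numer. Math.} 20, 1973.

\bibitem[Trefethen(2013)]{trefethen} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem[Vaswani et~al.(2017)]{vaswani} A. Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Volovikov(1996)]{volovikov} A. Yu. Volovikov. On a topological generalization of the Tverberg theorem. \emph{Math. Notes} 59, 1996.

\bibitem[Yu et~al.(2025)]{yu} P. Yu, H. Jiang, Z. Bao, R. Yu, and Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662, 2025.

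\end{thebibliography}

\end{document}
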